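# The cost of parallelism in active search is $b-\Theta(b^{2/3})$

Claude

*Autonomous unpublished manuscript*

An active search instance is a finite set of points with a joint distribution on their binary labels. A policy queries points in rounds and sees the labels at the end of each round. Its utility is the number of distinct positives it queries. For a budget $T$ and a batch size $b$ dividing $T$, let $\mathrm{OPT}_b$ be the largest expected utility achievable in $T/b$ rounds of $b$ queries. Define

$$G_{a,b}(T)=\sup\frac{\mathrm{OPT}_a}{\mathrm{OPT}_b},$$

where the supremum is over instances with at least $T$ points that are not almost surely all negative. The all-positive instance shows $G_{a,b}(T)\ge1$.

Jiang et al. [5] proved $G_{1,b}(T)=\Omega(b/\log T)$, which to our knowledge is the best published bound on this adaptivity gap. We prove the following.

- For every budget, $G_{1,b}(T)=b-\Theta(b^{2/3})$. This gives the exact leading term and the order of the second term (Theorem 1).
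- For every pair of batch sizes and large $T$, we determine $G_{a,b}(T)$ within a factor of two. Changing the batch size by one, in either direction, can cost a factor $\Theta(b)$ (Theorem 2).
- The gap stays $(1-o(1))b$ even if each of the $T/b$ batches is enlarged to $o(b^2)$ points. For fixed $k$, it is $(1-o(1))b/k$ for all enlarged batch sizes from $b^k$ to $o(b^{k+1})$ (Theorem 3).
- For a single batch we give an exact formula, whose value is $b-(3b^2)^{1/3}+\mathcal O(b^{1/3})$ (Proposition 1).

Randomization, repeated queries and unused slots cannot increase $\mathrm{OPT}_b$. We therefore allow them in the policies we construct, and take optimal policies with budget $T$ to be deterministic with $T$ distinct queries.

## 1 Proof of Theorem 1

**Theorem 1.** *For every $b\ge2$ and every multiple $T$ of $b$,*

$$b-7b^{2/3}\;\le\;G_{1,b}(T)\;\le\;b-\tfrac1{48}b^{2/3}.$$

*Proof.* Write $t=T/b$. We start with the instances for the left inequality, in a general form that is reused in Section 3.1. Let $\mathrm{OPT}_{B,t}$ be the optimal expected utility with $t$ rounds of at most $B$ queries. Fix an integer $k\ge1$, suppose $b^k\le B\le b^{k+1}$, and put

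$$\eta=(B/b^{k+1})^{1/(k+2)}\ \ge\ b^{-1/3}.$$

We will show that some instance satisfies

$$\frac{\mathrm{OPT}_1}{\mathrm{OPT}_{B,t}}\ge\bigl(1-(k+6)\eta\bigr)\frac bk.\tag{1}$$

The left inequality is the case $k=1$, $B=b$. We may assume $(k+6)\eta<1$, which forces $b>343$.

Draw an infinite word $\theta$ whose letters are independent and uniform on $\{1,\dots,L\}$. There is one *tree point* for each nonempty word of length at most $h$. For each word of length $h$ there is also a *clump* of $T$ further points carrying that word. A point of either kind is positive exactly when its word is a prefix of $\theta$.

**Choice of parameters.** Take $L=\lceil\eta b\rceil$ and $h=(k+3)t$. Then

$$L\ge3,\qquad B/L^{k+1}\le\eta,\qquad b/L^2\le\eta.\tag{2}$$

**Lower bound for the sequential policy.**

**Lemma 1.** $\mathrm{OPT}_1\ge T\bigl(1-(k+3)\eta/2\bigr)$.

*Proof.* Starting from the empty word, query the children of the current word until the positive one appears, and move to it. At depth $h$, query the clump. The full descent meets $h(L-1)/2\le T(k+3)\eta/2$ negatives in expectation. Every other query among the first $T$ is positive. □

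**Upper bound for the batch policy.**

**Lemma 2.** $\mathrm{OPT}_{B,t}\le(k+5\eta)t$.

*Proof.* Fix a deterministic policy. Let $d_0=0$, and let $d_i$ be the maximum of $d_{i-1}+k$ and the word lengths of the positives in batch $i$. Let $v_i$ be the prefix of $\theta$ of length $d_i$.

A point in batch $i$ is positive exactly when its word is a prefix of $v_i$. Hence $v_1,\dots,v_{i-1}$ determine batch $i$. Given these words, $v_i$ is either one of the $L^k$ extensions of $v_{i-1}$ by $k$ letters or one of at most $B$ longer words. For $1\le\lambda\le L$, summing over these possibilities gives

$$\sum_{v_i}L^{-(d_i-d_{i-1})}\lambda^{d_i-d_{i-1}-k}\le1+\frac{B\lambda}{L^{k+1}}\le1+\eta\lambda.$$

Any particular sequence $v_1,\dots,v_t$ has probability at most $L^{-d_t}$. Therefore

$$\mathbb E\,\lambda^{d_t-kt}\le(1+\eta\lambda)^t.$$

With $\lambda=e$, Jensen's inequality gives $\mathbb E\,d_t\le(k+e\eta)t$. With $\lambda=L$, Markov's inequality gives

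$$\Pr(d_t\ge h)\le\bigl((1+\eta L)/L^3\bigr)^t\le2/L^2.$$

The utility is at most $d_t+T\,\mathbf 1\{d_t\ge h\}$. By (2), its expectation is at most $(k+e\eta+2\eta)t$. □

Lemmas 1 and 2 give (1), since $(k+3)/2+5/k\le k+6$.

**A batch policy for every instance.** For the right inequality we simulate an arbitrary sequential policy. A direct simulation can lose almost a whole batch at each positive. We recover order $b^{2/3}$ of this loss, by speculating when positives come close together and by reordering queries when they do not.

**Definition 1.** A *plan* $\pi$ is a finite binary decision tree, with nodes named by binary words. Each internal node $v$ has two children and carries a point $x(v)$, and no point occurs twice on a path. The *depth* of $\pi$ is the smallest depth of a leaf. Given a labeling, the *run* of $\pi$ is the sequence of points met by following their labels from the root. We write $K$ and $Z$ for the numbers of positives and negatives on the run.

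Set

$$M=\lceil b^{2/3}/3\rceil,\qquad\Delta=M/16,\qquad\gamma=b-\Delta,\qquad\sigma=\tfrac18\min\{1,\lfloor b/2\rfloor/M^2\}.$$

Either $M=1$, or $b\ge6$ and $M\le\frac23b^{2/3}$. It follows that

$$2M\le b,\qquad\gamma-1\ge\Delta,\qquad\gamma\sigma\ge\Delta.\tag{3}$$

The last inequality is clear if $\sigma=1/8$. Otherwise $M\ge2$, and $\gamma\sigma\ge(b/2)(b/3)/(8M^2)\ge M/16$.

If the run contains a positive and exactly $u$ negatives precede the first one, let $\phi(\pi)=\min\{u,M\}/16$. If it contains no positive, let $\phi(\pi)=0$.

**Lemma 3.** *Let $m\ge0$ and let $\pi$ have depth at least $mb$. There is a randomized policy with $m$ rounds of at most $b$ queries, all to points of $\pi$, whose utility $U$ satisfies, for every labeling,*

$$\gamma\,\mathbb E\,U+Z\ge mb+\phi(\pi).$$

*Proof.* We use induction on $m$. For $m=0$ the claim is $Z\ge\phi(\pi)$, which is clear. Let $m\ge1$, and write $x_j=x(0^j)$.

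The policy draws one of three schedules. Each assigns every index $j\ge0$ to a slot in some round. That slot queries $x_j$, or stays empty if $x_j$ does not exist.

- *Plain*, with probability $3/4$. Assign the indices in order, $b$ per round.
- *Speculative*, with probability $1/8$. Assign the first $\lceil b/2\rceil$ indices to round 1, and the others in order, $b$ per round. Use the free slots of round 1 on a uniformly random set of $\min\{M^2,\lfloor b/2\rfloor\}$ of the nodes $0^i10^j$ with $0\le i,j<M$. These nodes are internal by (3).
- *Exchanged*, with probability $1/8$. Start from the plain schedule. For every $i\ge1$, exchange the indices $ib-M,\dots,ib-1$ with the indices $ib,\dots,ib+M-1$. These exchanges are disjoint by (3).

The policy follows the schedule until a slot assigned to an index returns a positive, or until $m$ rounds have passed.

Suppose such a positive appears in round $\ell$, and let $D$ be the set of points queried so far. Form $\pi'$ by bypassing every node whose point is in $D$, following the observed label. The depth of $\pi'$ is at least $(m-\ell)b$, and its run is the run of $\pi$ with $D$ deleted. The policy continues with the inductively given policy for $\pi'$ and $m-\ell$.

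Now fix a labeling. If $K=0$, then $Z\ge mb$ and we are done. Otherwise the run starts with negatives $x_0,\dots,x_{u-1}$ followed by the positive $x_u$. Put

$$S=\gamma\,\mathbb E[U\mid\text{schedule}]+Z-mb,$$

where the schedule includes the random set of speculative nodes. We must show $\mathbb E\,S\ge\phi(\pi)$.

If the schedule is interrupted by a positive in round $\ell$, the induction hypothesis gives

$$S\ge\gamma U_1+Z_1-\ell b+\phi(\pi').\tag{4}$$

Here $U_1\ge1$ counts the positives in $D$, and $Z_1$ counts the negatives of the run that lie in $D$.

Let $\ell^*$ be the round assigned to index $u$. Let $w$ be the number of slots in rounds $1,\dots,\ell^*$ that are not assigned to indices below $u$. We claim that always

$$S\ge\gamma-w.\tag{5}$$

If the schedule is interrupted, then $\ell\le\ell^*$ and $\ell b-Z_1\le w$, so (5) follows from (4). If it is not, then $\ell^*>m$ and $w\ge(m+1)b-u$, so $S\ge u-mb\ge b-w$.

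*Case 1: $u\ge M$.* Write $u=ib+r$ with $0\le r<b$. The three schedules give these values.

| Schedule | $w$ |
|---|---|
| plain | $b-r$ |
| speculative | $b-r+b\,\mathbf 1\{r\ge\lceil b/2\rceil\}$ |
| exchanged | $b-r+b\,\mathbf 1\{r\ge b-M\}-(b-M)\,\mathbf 1\{i\ge1,\ r<M\}$ |

For the last term, an index moved forward lies in round $i$, and the only slots counted are those of the $M-r$ indices $u,\dots,ib+M-1$.

The two added terms occur only when $r\ge b/2$, so together they contribute at most $r/2$ to $\mathbb E\,w$. Thus

$$b-\mathbb E\,w\ \ge\ \frac r2+\frac{b-M}8\,\mathbf 1\{i\ge1,\ r<M\}\ \ge\ \frac M8=2\Delta,$$

where the second step uses that $r<M$ implies $i\ge1$. By (5), $\mathbb E\,S\ge\Delta=\phi(\pi)$.

*Case 2: $u<M$.* Every schedule puts $x_0,\dots,x_u$ in round 1, so (4) becomes

$$S\ge-\Delta+\gamma(U_1-1)+Z_1+\phi(\pi'),\qquad Z_1\ge u\ge\phi(\pi).\tag{6}$$

The run has length at least $2M$. Consider the $M$ points that follow $x_u$ on it.

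- Suppose one of them is positive. The first such point is $x(0^u10^j)$ for some $j<M$, and it is queried in round 1 with probability at least $\sigma$. Then $\gamma\,\mathbb E[U_1-1]\ge\Delta$ by (3), and (6) gives the claim.
- Suppose all of them are negative. We show $S\ge\phi(\pi)$ for every schedule. If the run of $\pi'$ has no positive, then $U\ge K$, so $S\ge(\gamma-1)K\ge\Delta\ge\phi(\pi)$. Otherwise, say $c$ of the $M$ points lie in $D$. Then $Z_1\ge u+c$. The other $M-c$ points open the run of $\pi'$, so $\phi(\pi')\ge(M-c)/16$. Now (6) gives $S\ge u\ge\phi(\pi)$. □

Apply Lemma 3 with $m=t$ to the plan of an optimal sequential policy. Here $K+Z=T$, so $\gamma\,\mathbb E\,U\ge K$ for every labeling. Averaging over labelings gives $\mathrm{OPT}_1\le\gamma\,\mathrm{OPT}_b$, and $\gamma\le b-b^{2/3}/48$. □

The idea of hiding a clump at the end of a path in a tree is from Jiang et al. [5], and clumps appear earlier in Garnett et al. [3]. The tree in [5] is binary with independent labels, whereas ours is wide and has one positive per level.

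The plain schedule is sequential simulation with the pessimistic oracle of [5], a relative of the constant liar of Ginsbourger et al. [4]. Azimi et al. [1] analyze such simulations for Gaussian processes. Zhang et al. [9] also find an exponent $2/3$ in a batching problem, but their result concerns an additive loss in top-$k$ selection, where unqueried items can earn reward.

## 2 Proof of Theorem 2

We next compare two arbitrary batch sizes.

**Theorem 2.** *Let $a\ge1$ and $b\ge2$, and let $T$ be a common multiple of $a$ and $b$. If $b$ divides $a$, then $G_{a,b}(T)=1$. Otherwise,*

$$1+\frac W2-\frac{a+9b^4\sqrt{T\ln T}}{T^{3/4}}\ \le\ G_{a,b}(T)\ \le\ 1+W,\qquad W=\begin{cases}b-a,&a\le b/2,\\ b^2/(4a),&a>b/2.\end{cases}$$

For example, for large $T$, batches of 97 beat batches of 96 by a factor above 12 on some instances. On other instances the reverse holds.

*Proof.* If $b$ divides $a$, each batch of size $a$ can be split into batches of size $b$, so the gap is 1. Assume from now on that $b$ does not divide $a$.

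**A batch policy for every instance.**

**Lemma 4.** $\mathrm{OPT}_a\le(1+W)\,\mathrm{OPT}_b$.

*Proof.* Fix an optimal policy with batch size $a$, and call its batches *blocks*. Give each block in its decision tree an independent uniformly random order. Fix a labeling. The blocks that this policy queries form the *true list*, which has $T$ entries, of which $K$ are positive.

The simulation maintains an *accepted* prefix of the true list. In each round it extends this prefix by $b$ entries, assuming that the new entries are negative, and queries them. These entries split into consecutive *pieces*, one per block. It accepts the pieces up to and including the first that contains a positive, or all pieces if none does. It discards the remaining entries and forgets their labels.

Let $U$ count the accepted positives and $D$ the discarded slots. Exactly $T-D$ entries are accepted, so $K\le U+D$.

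Slots are discarded only after a piece that completes a true block and contains a positive. If that piece has $x$ entries, at most $b-x$ slots are discarded.

Consider a true block with $j$ positives, and condition on the orders of the earlier true blocks. These determine the slot in which its first entry is accepted, if that ever happens. Its entries are accepted in consecutive slots. Hence the conditioning also determines whether the block is completed, and the size $x\le\min\{a,b\}$ of its last piece.

If the block is completed, that piece contains a positive with probability at most $jx/a$. The expected number of slots discarded after it is then at most $jx(b-x)/a\le jW$, while the block adds $j$ to $U$. Summing over blocks gives $\mathbb E\,D\le W\,\mathbb E\,U$. So $K\le(1+W)\mathbb E\,U$ for every labeling. □

**The hard instances.** Put $g=\gcd(a,b)$, $A=\max\{a,b\}$, $C=\min\{a,b\}$, and

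$$\omega=\frac{(b-a)^+}2+\frac{C^2-g^2}{6A}\ \le\ b.$$

We prove the left inequality with $\omega$ in place of $W/2$. This suffices because $\omega\ge W/2$:

- If $a\le b/2$, this is immediate.
- If $a>b$, then $g\le b/2$, so $\omega\ge b^2/(8a)$.
- If $\alpha=a/b\in(\frac12,1)$, then $g\le a/2$, so $\omega-W/2\ge b(1-\alpha)(3\alpha-\alpha^2-1)/(8\alpha)\ge0$.

Take a complete tree of height $h$ in which the children of each internal node are indexed by $\{0,1\}^a$. Each internal node holds $a$ tree points. All tree points are independently positive with probability $p$. The *correct path* starts at the root and always moves to the child indexed by the labels at the current node. Each leaf holds a clump of $T$ points. The clump on the correct path is positive and all others are negative.

**Choice of parameters.** Let

$$p=T^{-1/4},\qquad R=b^4\sqrt{T\ln T},\qquad h=\lceil(T-\omega pT+7R)/a\rceil.$$

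If $\omega pT<7R$, the claimed bound is below 1 and there is nothing to prove. Otherwise $T^{1/4}\ge7b^3\sqrt{\ln T}$, which gives $\ln T\ge1$, $p\le1/2$ and $\omega p<1$. Then $1\le h\le T/a$, and

$$\omega pT-7R-a\ \le\ T-ah\ \le\ \omega pT-7R.\tag{7}$$

**Lower bound for batch size $a$.**

**Lemma 5.** $\mathrm{OPT}_a\ge(1+\omega)pT-8R-a$.

*Proof.* Follow the correct path at one node per round, and then query its clump. The expected utility is $pT+(1-p)(T-ah)$. Apply (7) and $\omega p^2T\le R$. □

**Upper bound for batch size $b$.**

**Lemma 6.** $\mathrm{OPT}_b\le pT+2/T$.

Fix a deterministic policy with batch size $b$. Run it on the *null instance*, which has the same tree labels but only negative clumps. Define $f$ so that the policy queries exactly $T-f$ tree points of the correct path. Lemma 6 will follow from a lower bound on this waste.

**Lemma 7.** *With probability at least $1-T^{-2}$, we have $f\ge\omega pT-5R$.*

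The policy may visit the levels of the tree in any order, so we first prove a deterministic statement about arbitrary orders.

**Lemma 8.** *Give each of $n$ items a level and a round. Levels have capacity $a$ and rounds have capacity $b$. Suppose at most $q$ levels and at most $q$ rounds are nonempty but not full. Let $I$ count the pairs $(x,x')$ with*

$$\mathrm{level}(x)<\mathrm{level}(x')\quad\text{and}\quad\mathrm{round}(x)\ge\mathrm{round}(x').$$

*Then $I\ge\omega n-b^3(q+1)$.*

*Proof.* Suppose a counted pair has $\mathrm{round}(x)>\mathrm{round}(x')$, and swap their rounds. This pair stops being counted. A third item at $(\ell_0,\rho_0)$ forms

$$\mathbf 1\{\ell<\ell_0\}\mathbf 1\{\rho\ge\rho_0\}+\mathbf 1\{\ell>\ell_0\}\mathbf 1\{\rho\le\rho_0\}$$

counted pairs with an item at $(\ell,\rho)$. Each term is the product of a nonincreasing and a nondecreasing function, so its sum over $x$ and $x'$ does not increase under the swap. Thus $I$ decreases. After finitely many swaps, the items can be placed in a line so that the levels, and also the rounds, form successive intervals. Then $I$ counts the pairs in the same round and in different levels.

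Call the intervals of capacity $A$ *long* and those of capacity $C$ *short*. Let $J$ count the pairs in the same short interval but different long intervals. Mark every item that lies in an interval that is not full. At most $2qA$ items are marked, and the others form at most $2q+1$ stretches.

A *cut* is a boundary between long intervals inside a stretch. Consider the short interval containing the item just left of a cut. If $y\in\{1,\dots,C\}$ of its items lie left of the cut, the cut separates $y(C-y)$ pairs counted by $J$. Cuts are at least $A\ge C$ apart, so different cuts separate different pairs.

Within a stretch, $y$ advances by $A$ modulo $C$ from each cut to the next. Over a group of $C/g$ successive cuts it takes the values $s,s+g,\dots,s+C-g$ for some $1\le s\le g$. The average of $y(C-y)$ over these values is

$$\frac{C^2-g^2}6+s(g-s)\ \ge\ \frac{C^2-g^2}6.$$

Put $P=AC/g$. A stretch of $m$ items contains at least $m/P-1$ disjoint groups. Since $A\le P\le AC$ and $C\le b$,

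$$J\ge\frac{C^2-g^2}{6A}\bigl(n-2qA-(2q+1)P\bigr)\ge\frac{C^2-g^2}{6A}\,n-\frac{(4q+1)b^3}6.$$

If $a>b$, then $I=J$. If $a<b$, then $I-J$ is the number of pairs sharing a round minus the number sharing a level, so

$$I-J\ge\frac{(b-1)(n-qb)}2-\frac{(a-1)n}2\ge\frac{(b-a)n}2-\frac{qb^3}4.$$

The lemma follows in both cases. □

*Proof of Lemma 7.* After each batch is chosen, reveal its labels one at a time. Call a queried tree point *alive* while no revealed label at a strict ancestor of its node contradicts the path to that node.

Just before the label of a tree point $x$ is revealed, let $S(x)$ count the alive points at strict descendants of its node, including those in the current batch. Let $N(x)$ be the number of them that die when the label is revealed.

Each of these $S(x)$ points needs a particular label at $x$, and both labels have conditional probability at least $p$. With $\Lambda=2b^3$, this gives

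$$\mathbb E\bigl[\min\{N(x),\Lambda\}\mid\text{past}\bigr]\ge p\min\{S(x),\Lambda\}.$$

By the Azuma–Hoeffding inequality [7], a sum of $T$ adapted variables in $[0,\Lambda]$ falls short of the sum of their conditional means by $\tau$ or more with probability at most $\exp(-2\tau^2/(T\Lambda^2))$. We count a clump query as a zero term. A point dies at most once, and a dead point is off the correct path. So with probability at least $1-T^{-2}$,

$$f\ge p\sum_x\min\{S(x),\Lambda\}-\Lambda\sqrt{T\ln T}.\tag{8}$$

Now consider the $T-f$ queried tree points on the correct path, with their depths as levels and the rounds in which they were queried. Delete those with $S(x)>\Lambda$, and let $j$ be their number.

The remaining points fit in $T/a$ levels and $T/b$ rounds, so Lemma 8 applies with $q=f+j$. Points on the correct path never die, so $S(x)$ is at least the number of counted pairs whose first member is $x$. Using $\omega+b^3\le\Lambda$,

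$$\sum_x\min\{S(x),\Lambda\}\ge j\Lambda+\omega(T-f-j)-b^3(f+j+1)\ge\omega T-\Lambda(f+1).$$

If $f\ge\omega pT$, we are done. Otherwise $f+1\le2bpT$, so $p\Lambda(f+1)\le4b^4\sqrt T\le4R$. Since $\Lambda\sqrt{T\ln T}\le R$, the lemma follows from (8). □

*Proof of Lemma 6.* The policy makes the same queries on the real and null instances up to and including the first round in which it queries the correct clump. We bound the probability of such a query in the null instance. Let $s=3\ln T/p$, and note that $s\le R$.

Suppose a clump is queried while more than $s$ tree points on its path are unobserved. Given the past, it is the correct clump with probability at most $(1-p)^s\le T^{-3}$. Over all queries, this contributes at most $T^{-2}$.

If the correct clump is queried with at most $s$ such points unobserved, then $f\le T-ah+s\le\omega pT-6R$ by (7). By Lemma 7, this has probability at most $T^{-2}$.

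The expected utility on the null instance is at most $pT$, and utility never exceeds $T$. Hence $\mathrm{OPT}_b\le pT+2T^{-2}\cdot T$. □

Since $2(1+\omega)/T\le R$, Lemmas 5 and 6 give

$$\frac{\mathrm{OPT}_a}{\mathrm{OPT}_b}\ge1+\omega-\frac{a+9R}{pT}.$$

Together with Lemma 4, this proves the theorem. □

For $a=1$ these are the instances of Jiang et al. [5] with different parameters. They give $\liminf_{T\to\infty}G_{1,b}(T)\ge(b+1)/2$ for every $b\ge2$, which complements Theorem 1 when $b$ is small. The swap in Lemma 8 is the standard rearrangement argument.

## 3 More Results

### 3.1 Larger batches in the same number of rounds

One might try to make up for lost adaptivity by buying more queries in each round. In the worst case, the batch size must be roughly squared before the leading term changes.

**Theorem 3.** *Let $b\ge2$ and $T=bt$. Let $k$ and $B$ be integers with $1\le k\le b$ and $b^k\le B\le b^{k+1}$, and put $\eta=(B/b^{k+1})^{1/(k+2)}$. With $\mathrm{OPT}_1$ taken at budget $T$,*

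$$\bigl(1-(k+6)\eta\bigr)\frac bk\ \le\ \sup\frac{\mathrm{OPT}_1}{\mathrm{OPT}_{B,t}}\ \le\ \frac bk.$$

*Proof.* The left inequality is (1). For the right one, take the plan of an optimal sequential policy and start at its root.

From the current node $v$, query $x(vv')$ for every word $v'$ of length less than $b$ with fewer than $k$ ones. The positions of the ones in $v'1$ form a nonempty subset of $\{1,\dots,b\}$ of size at most $k$, and this subset determines $v'$. So there are at most $b^k\le B$ queries. Their labels let us advance along the run until we have passed either $b$ points or $k$ positives.

Suppose $j$ of the $t$ rounds advance by fewer than $b$ points. Each of these passes $k$ positives, so the total number $U$ of positives passed is at least $jk$. At most $j(b-k)$ points of the run remain at the end. Therefore $K\le U+j(b-k)\le Ub/k$ for every labeling. □

Querying a tree of guessed continuations, as here and in Lemma 3, is familiar from speculative decoding. Kobus and Gündüz [6] and Pankratov and Alistarh [8] bound the progress per round there by a logarithm of the tree size. Measuring a decision tree by the number of wrong guesses on a path is known in query complexity; see Cornelissen et al. [2]. In our simulation a wrong guess is a positive, so it also earns utility.

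### 3.2 The exact gap for a single batch

Write $[x]=\min\{1,\max\{0,x\}\}$, and define

$$F(\gamma)=\sum_{j,z\ge0,\ j+z<b}\binom{j+z}{j}\left[\frac{b-z}{\gamma}-j\right].$$

**Proposition 1.** *For every $b\ge2$, $G_{1,b}(b)=\min\{\gamma\ge1:F(\gamma)\le b\}$. In particular,*

$$G_{1,b}(b)=b-(3b^2)^{1/3}+\mathcal O(b^{1/3}).$$

*Proof.* Fix $\gamma\ge1$. Let $V$ be the set of binary words of length less than $b$, and let $K(w)$ be the number of ones in $w$. Given $q:V\to[0,1]$, the *score* of a word $w$ is $\sum_{i:w_i=1}q(w_1\cdots w_{i-1})$. Call $q$ a *cover* if every $w\in\{0,1\}^b$ has score at least $K(w)/\gamma$.

We first show that $G_{1,b}(b)\le\gamma$ exactly when some cover has total weight at most $b$.

The polytope $\{q\in[0,1]^V:\sum q\le b\}$ has integral vertices. So such a cover lists the inclusion probabilities of a random set of at most $b$ nodes. Querying these nodes of an optimal sequential plan finds at least $K/\gamma$ positives in expectation.

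Conversely, take $V$ as the set of points. For $w\in\{0,1\}^b$, let the positives be the prefixes of $w$ that are followed by a 1 in $w$. A sequential policy that follows the labels finds all $K(w)$ of them. If the gap is at most $\gamma$, then against every distribution of $w$ some batch has $\mathbb E[\gamma U-K(w)]\ge0$. By the minimax theorem, one random batch achieves this for every $w$. Its inclusion probabilities form the required cover.

We next show that the least total weight of a cover is $F(\gamma)$. Give weight $[(b-z)/\gamma-j]$ to each word with $j$ ones and $z$ zeros. Every prefix of $w$ has $z\le b-K(w)$, so the score of $w$ is at least

$$\sum_{j<K(w)}\bigl[K(w)/\gamma-j\bigr]=K(w)/\gamma.$$

This is a cover of total weight $F(\gamma)$.

For minimality, let $F_n(d)=\sum_{j+z<n}\binom{j+z}{j}[d-z/\gamma-j]$. Then $F_0=0$, $F(\gamma)=F_b(b/\gamma)$, and

$$F_n(d)=[d]+F_{n-1}(d-1/\gamma)+F_{n-1}(d-1).$$

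Suppose weights in $[0,1]$ on the words of length less than $n$ give every word of length $n$ with $z$ zeros a score of at least $d-z/\gamma$. We claim that their total is at least $F_n(d)$. This is trivial for $n=0$. For $n\ge1$, let $q_0$ be the weight of the root. By induction on the two subtrees, the total is at least

$$q_0+F_{n-1}(d-1/\gamma)+F_{n-1}(d-q_0).$$

The all-ones word shows $d-q_0\le n-1$. For $x\le n-1$, the terms of $F_{n-1}(x)$ with $z=0$ sum to $x^+$, and the other terms are nondecreasing in $x$. Hence

$$F_{n-1}(d-q_0)-F_{n-1}(d-1)\ge(d-q_0)^+-(d-1)^+\ge[d]-q_0.$$

This proves the claim, and with it the exact formula.

Finally, let $\gamma=G_{1,b}(b)=b-\delta$. Theorem 1 gives $\delta=\Theta(b^{2/3})$. For large $b$, continuity gives $F(\gamma)=b$, and only the terms with $j\le1$ are nonzero. Those with $j=0$ sum to $b/2+\mathcal O(\delta)$. Those with $j=1$ sum to

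$$\frac1\gamma\sum_{z\ge0}(z+1)(\delta-z)^+=\frac{\delta^3+\mathcal O(\delta^2)}{6\gamma}.$$

Thus $\delta^3=3b^2+\mathcal O(b^{5/3})$, which gives the expansion. □

The coefficient of $b^{2/3}$ for more than one batch remains open, as does the factor of two in Theorem 2.
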